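# The Integrality Gap of k-Cycle Elimination in Vehicle Routing with Time Windows

Claude

*Autonomous unpublished manuscript*

Irnich and Villeneuve showed how to price routes that have no cycle of length k or less, and observed that larger values of k give better lower bounds for the vehicle-routing problem with time windows. We determine the worst-case value of this improvement. We assume that costs and travel times satisfy the triangle inequality, that the fleet is unlimited, and that no customer's time window is wider than w times the shortest service time. The largest possible ratio of the integer optimum to the column-generation bound is then (1+o(1))·w/(k+1), as w grows with k = o(w/log⁶w). The same value holds after all subtour and 2-path cuts are added, and it is approached in the Euclidean plane. For every k the ratio is O((1+w/k) log²w), and for elementary routes it is O(log²w). None of these bounds depends on the number of customers, the capacity, the planning horizon, or the length of the routes. The main tool is a rounding theorem that covers all customers while preserving flow conservation exactly. Its proof uses the solution of the Kadison–Singer problem.

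*Key words:* cycle elimination; column generation; vehicle routing; integrality gap

## 1. Introduction

Branch-and-price algorithms for the vehicle-routing problem with time windows (VRPTW) often admit routes that visit a customer more than once. This makes pricing tractable and weakens the lower bound. With k-cycle elimination, two visits to one customer must be at least k+1 positions apart. Irnich and Villeneuve (2006) proved that this rule multiplies the worst-case number of labels by a factor that depends on k alone. They also reported substantial gains in the bound, and recommended the rule for hard instances, such as those with wide time windows.

Their analysis bounds the cost of raising k, while the evidence for its benefit is computational. In this paper we prove a corresponding theorem about the benefit. Like their bound on labels, it is independent of the size of the network.

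The relevant parameter is the width w of the widest customer time window, measured in units of the shortest service time. Assume the triangle inequality and an unlimited fleet. We show that the worst-case integrality gap is asymptotically w/(k+1) whenever k = o(w/log⁶w). For wide windows, passing from k = 2 to k = 3 therefore removes a quarter of the worst-case gap. Adding all subtour and 2-path cuts does not change the leading term. Once k is large enough to make all routes elementary, the gap is O(log²w), however long the routes are.

Long routes are the main difficulty. Rounding whole routes, as in set covering, gives a guarantee that deteriorates with their length. Rounding short pieces of routes avoids this, but the chosen pieces need not fit together, and each mismatch can require another vehicle. We choose pieces that cover all customers and whose mismatches can be repaired by rerouting a small multiple of the fractional solution.

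Section 2 gives the model and the main theorem. Section 3 turns flows into routes, and Section 4 reviews earlier work. The rounding theorem is proved in Section 5. Section 6 derives the upper bounds, and Section 7 constructs instances with a large gap. Extensions and conclusions follow in Sections 8 and 9.

## 2. Vehicle Routing with k-Cycle-Free Routes

Let N be the set of customers and 0 the depot. Costs $c_{uv}\ge0$ and travel times $d_{uv}\ge0$ are given on $N\cup\{0\}$. Both vanish for $u=v$ and satisfy the triangle inequality. They need not be symmetric or related to each other. A fixed vehicle cost can be included in the arcs leaving the depot.

Customer v has a demand $q_v\ge0$, a service time $s_v$, and a window $[a_v,b_v]$ for the start of service. Waiting is allowed. We assume throughout that, for an integer $w\ge2$,

$$s_v\ge1\quad\text{and}\quad b_v-a_v\le w\qquad\text{for all }v\in N.$$

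Any number of vehicles of capacity Q may be used within a horizon $[a_0,b_0]$, and each customer can be served alone. After the usual tightening, $a_v\ge a_0+d_{0v}$ and $b_v+s_v+d_{v0}\le b_0$. The horizon then imposes no further condition.

A *segment* is a nonempty sequence $(v_1,\dots,v_p)$ of customers, possibly with repetitions, that has a schedule $T_i\in[a_{v_i},b_{v_i}]$ with $T_{i+1}\ge T_i+s_{v_i}+d_{v_iv_{i+1}}$. Its cost is the sum of its arc costs. A nonempty subsequence of a segment is again a segment and costs no more. For positions $i<j$ we have

$$T_j\ \ge\ T_i+s_{v_i}+d_{v_iv_j}+(j-i-1).\tag{1}$$

A *tour* is a segment joined to the depot at both ends. A *route* is a tour whose demand, counted with repetitions, is at most Q. It is *k-cycle-free* if $v_i=v_j$ and $i<j$ imply $j-i\ge k+1$. We write

$$\kappa:=k+1,\qquad r:=w/\kappa .$$

By (1), a k-cycle-free route visits a given customer at most $t/\kappa+1$ times in a time interval of length t. In particular, it is elementary if $k\ge w$.

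Let $c(R)$ be the cost of route R and $n_{vR}$ its number of visits to v. The master program is

$$lb_1(k):=\min\Big\{\sum_R c(R)\lambda_R:\ \sum_R n_{vR}\lambda_R=1\ \ (v\in N),\ \lambda\ge0\Big\},\tag{2}$$

where R ranges over the k-cycle-free routes. A solution λ induces a flow on the arcs. The *subtour cuts* require a flow of at least 1 into every nonempty set $S\subseteq N$. The *2-path cuts* of Kohl et al. (1999) require a flow of at least 2 if no single route can serve S. Let $lb_2(k)$ be the value of (2) with all these cuts added, and let *opt* be the integer optimum.

For i = 1, 2, let $\mathrm{gap}_i(w,k)$ be the smallest number such that $opt\le \mathrm{gap}_i(w,k)\cdot lb_i(k)$ holds for all instances as above. Clearly $1\le\mathrm{gap}_2\le\mathrm{gap}_1$. Logarithms are to base 2.

**Theorem 1** *There is an absolute constant C such that the following hold for all integers $w\ge2$ and $k\ge1$.*

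*(a) $\mathrm{gap}_1(w,k)\le C(1+r)\log^2w$.*

*(b) If $r\ge C\log^6w$, then $\mathrm{gap}_1(w,k)\le r+C\,r^{5/6}\log w$.*

*(c) $\mathrm{gap}_2(w,k)\ge r-2$, even for uncapacitated instances with unit service times in which costs and travel times are distances in the Euclidean plane.*

Parts (b) and (c) show that both gaps equal $(1+o(1))\,w/(k+1)$ when $k=o(w/\log^6w)$. Part (a) with $k=w$ gives the bound $O(\log^2w)$ for elementary routes.

## 3. Segments and Flows

Until the end of Section 6, we fix an optimal solution λ of (2), write *lb* for its value, and fix a schedule for every route in its support. The *weight* of a visit on route R is $\lambda_R$. The visits to each customer thus have total weight 1.

We first remove the capacity constraint.

**Lemma 1** *If N is covered by tours of total cost Z, then $opt\le Z+2\,lb$.*

**Proof:** Delete repeated visits. For each tour, lay out its demands as consecutive half-open intervals on a line. Place points at spacing Q with a uniformly random offset. If the interval of v contains a point, cut the tour before and after v, and serve v alone. This happens with probability $q_v/Q$ and adds at most $2(c_{0v}+c_{v0})$ to the cost. All resulting tours are routes.

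Every customer v on a route R satisfies $c_{0v}+c_{v0}\le c(R)$. Hence

$$\sum_v\frac{q_v}{Q}(c_{0v}+c_{v0})=\sum_R\lambda_R\sum_v\frac{n_{vR}q_v}{Q}(c_{0v}+c_{v0})\le lb.\qquad\square$$

Next we describe a network in which segments can be joined. Suppose some customers v are given subwindows $[\alpha_v,\beta_v]\subseteq[a_v,b_v]$. A segment from such a customer u to such a customer v is *admissible* if it has a schedule with $T_1\ge\alpha_u$ and $T_p\le\beta_v$.

The network has a source, a sink, and nodes $v^{in}$ and $v^{out}$ for each of these customers. It has three kinds of arcs:

- arcs from the source to $v^{in}$ and from $v^{out}$ to the sink, of costs $c_{0v}$ and $c_{v0}$;
- a *link* $(u^{out},v^{in})$ of cost $c_{uv}$ whenever $\beta_u+s_u+d_{uv}\le\alpha_v$;
- a *segment arc* $(u^{in},v^{out})$ for each member of a finite family of admissible segments, where u and v are its first and last customers, at the cost of the segment.

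**Lemma 2** *Suppose a source–sink flow of cost Z puts at least one unit on each of certain segment arcs. Then the customers of these segments can be covered by tours of total cost at most Z.*

**Proof:** Give $v^{in}$ the number $\alpha_v$ and $v^{out}$ the number $\beta_v+s_v$. These numbers do not decrease along links and increase along segment arcs, so the network is acyclic. Every source–sink path yields a tour of the same cost. The minimum-cost flow problem with lower bound 1 on the specified arcs has an integer optimum, which decomposes into such paths. □

The solution λ supplies flows in this network.

**Lemma 3** *On each route R, let disjoint intervals of positions, called cells, be given and numbered in order. In each cell, let some admissible subsequences be listed, with nonnegative weights of sum at most $D\lambda_R$. Suppose that a link joins the end of any listed segment to the start of any segment listed at least g cells later on the same route. Then there is a flow of cost at most $gD\cdot lb$ whose values on the segment arcs are exactly the listed weights.*

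**Proof:** Fix R and a residue class of cells modulo g. In each cell of the class, choose at most one listed segment, each with probability equal to its weight divided by $D\lambda_R$. If any segments are chosen, they form a source–sink path of cost at most $c(R)$. Take the expected flow of this random path and multiply it by $D\lambda_R$. Summing over the g classes and all routes gives the required flow. □

## 4. A Review of Bounds on the Integrality Gap

A k-cycle-free route visits a customer at most r+1 times. The set-covering analysis of Chvátal (1979) therefore gives $opt\le(r+1)(1+\ln L)\,lb_1(k)$, where L is the largest number of customers on a route. This bound grows without limit for fixed w and k. A bound of O(w) follows at once from Lemmas 1–3 with cells of one position, but it does not improve with k.

Stronger results are known under other assumptions. Bramel and Simchi-Levi (1997) prove that the set-covering bound is asymptotically tight in a probabilistic model. Friggstad and Swamy (2014) prove a constant gap for minimizing the fleet in regret-bounded routing, a special time-window structure in symmetric metrics. You (2026) compares the ng-route bound of Baldacci et al. (2011) with the elementary bound in the worst case. That paper also shows how cycles within a remote cluster let a fractional solution avoid paying for the trip there. Subtour cuts exclude this simple example, which is why Section 7 needs a different one. We know of no earlier guarantee for k-cycle elimination that improves with k and is independent of the route length.

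Several of our steps adapt known ideas. Lemma 1 is tour partitioning (Haimovich and Rinnooy Kan 1985, Altinkemer and Gavish 1987). Completing an arc set that is small across every cut to a cheap circulation comes from Asadpour et al. (2017). Harvey and Olver (2014) and Anari and Oveis Gharan (2015) obtain such arc sets from small effective resistances and the theorem of Marcus et al. (2015). In Section 6.2, we trim windows to common periods as in Frederickson and Wittman (2012), and we group fractional weight around centers in the manner of Shmoys et al. (1997).

We use the following two results without proof. Edge weights are regarded as conductances.

**Fact A** (Alev et al. 2018, Theorem 3) *There is an absolute constant $C_0\ge1$ with the following property. The nodes of any graph with n nodes and total edge weight $W>0$ can be partitioned so that the edges between parts weigh at most W/2, and all effective resistances within the subgraph induced by any one part are at most $C_0n/W$.*

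**Fact B** (Kyng et al. 2020, Theorem 1.4) *Let $u_1,\dots,u_n$ be real vectors, and let $X_1,\dots,X_n$ be independent real random variables with finite support. There are values $\xi_i$ in the supports of the $X_i$ such that, in the spectral norm,*

$$\Big\|\sum_i(\xi_i-\mathbb EX_i)\,u_iu_i^\top\Big\|\le4\,\Big\|\sum_i\mathrm{Var}(X_i)\,(u_iu_i^\top)^2\Big\|^{1/2}.$$

Fact B strengthens the solution of the Kadison–Singer problem by Marcus et al. (2015). It contains no factor depending on the dimension, and this keeps the number of customers out of our bounds.

## 5. Rounding with Exact Flow Conservation

### 5.1. Strings, Passes, and Plans

Let U be a finite set. A *string* is a sequence of distinct elements of U. Let E be a finite family of strings, possibly with repeated members, with weights $x_e>0$ and costs $\gamma_e\ge0$.

A *pass* of e is a nonempty subsequence of e. Passes of different members of E are regarded as different. A *plan* y assigns nonnegative values to passes, and y(e) denotes the total value on the passes of e. Two plans have the *same margins* if, for every $v\in U$, they put the same total on passes starting at v and the same total on passes ending at v. In the network of Section 3, one such plan can replace the other without violating flow conservation.

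**Theorem 2** *For every integer $m\ge2$ there is an integer $\Gamma(m)=O(\log^2m)$ with the following property. Suppose that all strings have at most m elements and that $\sum_{e\ni v}x_e\ge1$ for all $v\in U$. Let disjoint subfamilies of E, called bundles, be given, each of weight at most 1. Then there are plans y and z and a set F of passes such that*

*(i) the passes in F cover U, and z is at least 1 on each of them;*

*(ii) y and z have the same margins;*

*(iii) $y(e)\le\Gamma(m)\,x_e$ for all e;*

*(iv) $\sum_e\gamma_e z(e)\le\Gamma(m)\sum_e\gamma_ex_e$;*

*(v) F contains at most Γ(m) passes from each bundle.*

The proof proceeds in phases. Each phase covers some elements and shortens the strings, while every uncovered element loses little weight.

### 5.2. Passes with Small Effective Resistance

Suppose that all strings have at most ℓ elements, where $\ell\ge1$ is real. A string e is *full on* $B\subseteq U$ if $|e\cap B|>3\ell/4$.

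Given a subfamily $E^*\subseteq E$ and one pass $P_e$ for each $e\in E^*$, the *endpoint graph* is the following bipartite multigraph. For each $e\in E^*$, it has an edge of weight $x_e$ between $u^{in}$ and $v^{out}$, where $P_e$ starts at u and ends at v.

**Lemma 4** *For every $\eta>0$, we can choose $E^*$ and the passes $P_e$ so that*

*(a) $P_e$ omits fewer than ℓ/2 elements of e;*

*(b) every edge of the endpoint graph has effective resistance at most $\rho:=48C_0/\eta$;*

*(c) for every $B\subseteq U$, the strings outside $E^*$ that are full on B have total weight at most $\eta|B|/\ell$.*

**Proof:** Start with $E^*=\emptyset$. We show that if (c) fails for a set B, then $E^*$ can be enlarged while (a) and (b) are preserved. Since E is finite, this proves the lemma.

Let $h=\lceil\ell/8\rceil$. Form a random set M by marking each element of B independently with probability $\min\{1,2/h\}$. Consider a string outside $E^*$ that is full on B. It has at least h elements in B. Call it *successful* if a mark occurs both among the first h and among the last h of these elements. This has probability at least $1-2\exp(-2)>2/3$.

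Let Y be the total weight of the successful strings. Since (c) fails and $\mathbb E|M|\le16|B|/\ell$,

$$\mathbb EY>\frac23\cdot\frac{\eta|B|}{\ell}\ge\frac{\eta}{24}\,\mathbb E|M|.$$

Fix an outcome with $Y>\eta|M|/24$. For each successful e, let $P_e$ run from its first marked element to its last. This pass omits at most $h-1<\ell/8$ elements of B at each end. Fewer than ℓ/4 elements of e lie outside B, so (a) holds.

The endpoint graph of the successful strings has at most 2|M| nodes and has weight Y. By Fact A, it has an induced subgraph with at least one edge in which all effective resistances are at most $2C_0|M|/Y<\rho$. Add the strings of this subgraph to $E^*$. Adding edges never increases an effective resistance, so (b) holds for the old and the new edges. □

### 5.3. Proof of the Rounding Theorem

Let $\Lambda=\sum_e\gamma_ex_e$. Delete the strings with $\gamma_e>4\Lambda$. They have total weight at most 1/4, so every element still lies in strings of total weight at least 3/4. Put

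$$J=\lfloor\log_{4/3}m\rfloor+1,\qquad \eta=\frac1{4J},\qquad \rho=\frac{48C_0}{\eta},\qquad \sigma=272^2\rho .$$

We run J phases, with $\ell=m(3/4)^t\ge1$ in phase $t=0,\dots,J-1$. At the start of a phase, U denotes the set of uncovered elements. Every current string is a subsequence of its original, lies in U, and has at most ℓ elements.

**Step 1: Choosing integer multiplicities.** Apply Lemma 4. Let $\mathcal L$ be the weighted Laplacian of the endpoint graph, and let $\chi_e$ be the signed incidence vector of edge e. Let

$$A=\frac1\ell\sum_{e\in E^*}x_e\,\mathbf 1_{P_e}\mathbf 1_{P_e}^\top .$$

For $e\in E^*$ define

$$u_e^1=(A+\eta I)^{-1/2}\,\mathbf 1_{P_e}/\sqrt\ell,\qquad u_e^2=(\mathcal L^{+})^{1/2}\chi_e,\qquad u_e^3=\sqrt{\gamma_e/\Lambda},$$

where $\mathcal L^+$ is the pseudoinverse, and $u_e^3=0$ if Λ = 0. Let $u_e^4$ be the unit vector indexed by the bundle of e, or zero if e is in no bundle.

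For each i we have $\sum_ex_eu_e^i(u_e^i)^\top\preceq I$ and $\|u_e^i\|^2\le\rho$. For i = 2, the squared norm is the effective resistance of e. The stacked vectors $u_e=(u_e^1,\dots,u_e^4)$ therefore satisfy $\sum_ex_eu_eu_e^\top\preceq4I$ and $\|u_e\|^2\le4\rho$.

Let $X_e$ take values in $\{\lfloor\sigma x_e\rfloor,\lceil\sigma x_e\rceil\}$ with mean $\sigma x_e$. Then $\mathrm{Var}(X_e)\le\sigma x_e$, and the right-hand side in Fact B is at most $16\sqrt{\rho\sigma}=\sigma/17$. We obtain integers $\xi_e\ge0$ such that, for each i and every vector f,

$$\Big|\sum_{e\in E^*}\Big(\frac{\xi_e}{\sigma}-x_e\Big)(u_e^i\cdot f)^2\Big|\le\frac{\|f\|^2}{17}.\tag{3}$$

Add the passes $P_e$ with $\xi_e\ge1$ to F. By (3) for i = 3, we have $\sum_e\gamma_e\xi_e\le2\sigma\Lambda$. By (3) for i = 4, at most 2σ passes are added from each bundle.

**Step 2: Restoring the margins.** Let S be a node set of the endpoint graph, and let ∂S be the set of edges with exactly one end in S. Inequality (3) with i = 2 and $f=\mathcal L^{1/2}\mathbf 1_S$ gives

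$$\sum_{e\in\partial S}\xi_e\le2\sigma\sum_{e\in\partial S}x_e.\tag{4}$$

Orient all edges from in-nodes to out-nodes, and view ξ as a flow. By (4), its net outflow from S is at most the capacity of ∂S under the undirected capacities $2\sigma x_e$. The max-flow min-cut theorem therefore yields a signed flow φ with $|\varphi_e|\le2\sigma x_e$ that has the same net outflow as ξ at every node.

In this phase, add $2\sigma x_e$ to the value of y on $P_e$, and add

$$\xi_e+2\sigma x_e-\varphi_e$$

to the value of z on $P_e$. The two additions differ by ξ − φ, so they have the same margins. The addition to z lies between $\xi_e$ and $\xi_e+4\sigma x_e$. Hence it is at least 1 on the chosen passes, and its total cost is at most 6σΛ.

**Step 3: Shortening the strings.** Let B be any set of elements that are still uncovered. Apply (3) with i = 1 and $f=(A+\eta I)^{1/2}\mathbf 1_B$. The terms containing $\xi_e$ vanish, so

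$$\mathbf 1_B^\top A\mathbf 1_B\le\tfrac1{17}\big(\mathbf 1_B^\top A\mathbf 1_B+\eta|B|\big),\qquad\text{that is,}\qquad \mathbf 1_B^\top A\mathbf 1_B\le\eta|B|/16 .$$

If $e\in E^*$ is full on B, then $|P_e\cap B|>\ell/4$ by Lemma 4(a). Thus e contributes at least $x_e\ell/16$ to $\mathbf 1_B^\top A\mathbf 1_B$, and these strings weigh at most $\eta|B|/\ell$ in total. With Lemma 4(c), all strings that are full on B weigh at most $2\eta|B|/\ell$. Each has at most ℓ elements. Consequently, if B is nonempty, there is a $v\in B$ such that the strings that contain v and are full on B weigh at most 2η.

Now delete the covered elements from all strings, and let B be the set of all uncovered elements. Repeat the following until B is empty: choose v as above, delete it from the strings that are currently full on B, and remove it from B. Each uncovered element loses weight at most 2η. A string keeps an element only if it had at most 3ℓ/4 elements in B when that element left B. It therefore keeps at most 3ℓ/4 elements, as the next phase requires.

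After J phases all strings are empty, since $m(3/4)^J<1$. An uncovered element would still have weight at least $3/4-2\eta J=1/4$, so no such element exists. Summing over the phases proves (i)–(v) with $\Gamma(m)=\lceil6\sigma J\rceil=O(\log^2m)$. □

## 6. Upper Bounds on the Integrality Gap

In this section, $\Gamma:=\Gamma(2w)=O(\log^2w)$.

### 6.1. Customers with Few Repeated Visits

**Lemma 5** *Let $U\subseteq N$ and $\delta>0$. Suppose that some visits are selected so that each route has at most μ selected visits to any one customer, and the selected visits to each $v\in U$ have total weight at least δ. Then U can be covered by tours of total cost at most $(3\Gamma\mu/\delta)\,lb$.*

**Proof:** Divide each route R into cells of 2w consecutive positions, with a possibly shorter last cell. The string e of a cell lists its selected visits to U, keeping only the first for each customer. Let $x_e=\mu\lambda_R/\delta$, and let $\gamma_e$ be the cost of the arcs inside the cell. Every $v\in U$ lies in strings of total weight at least 1, and $\sum_e\gamma_ex_e\le(\mu/\delta)\,lb$. Apply Theorem 2 without bundles.

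Take $[\alpha_v,\beta_v]=[a_v,b_v]$, so that every pass is admissible. Suppose that u and v occur at positions $i<j$ in cells at least two apart. Then $j-i-1\ge2w$, and (1) gives

$$a_v\ge T_j-w\ge T_i+w+s_u+d_{uv}\ge b_u+s_u+d_{uv}.$$

Lemma 3 thus applies to y with g = 2 and $D=\Gamma\mu/\delta$. In the resulting flow, replace y by z. By (ii) this is again a flow, and by (iv) its cost grows by at most $(\Gamma\mu/\delta)\,lb$. Property (i) and Lemma 2 complete the proof. □

**Proof of Theorem 1(a):** Select all visits, and take U = N, δ = 1, and μ = r+1. Lemmas 5 and 1 give $opt\le(3\Gamma(r+1)+2)\,lb$. □

### 6.2. Customers on Short Cycles

To reach the leading term r, we confine the factor Γ to lower-order terms. Customers that are revisited often lie on cycles of short duration. A vehicle that stops at one customer can run many such cycles through that customer in little time. Rounding the cycles then adds almost nothing to the cost of bringing vehicles to them.

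**Proof of Theorem 1(b):** Define δ, τ, and Δ by

$$\frac1\delta=\Big\lfloor(r/\Gamma^3)^{1/6}\Big\rfloor,\qquad \tau=\frac{\Gamma\kappa}{\delta^2},\qquad \Delta=\frac{\Gamma\tau}{\delta^2}.$$

If C is large enough, then $\delta\le1/4$. Moreover, $\delta=O(r^{-1/6}\log w)$ and

$$\frac{\Delta}{\kappa}\le\frac w\tau=\frac{r\delta^2}{\Gamma}.\tag{5}$$

**Step 1: Irregular visits.** Divide time into *epochs* $[j\Delta,(j+1)\Delta)$ for integers j. An epoch is *complete* for v if it is contained in the window of v. A visit to v is *regular* if its epoch is complete for v and the route returns to v in the same epoch, at most τ time units later.

We count the irregular visits of one route to one customer. At most $w/\tau+1$ visits have no return within time τ. At most $w/\Delta$ visits are the last in a complete epoch. Visits in incomplete epochs are within Δ of an end of the window, so there are at most $2(\Delta/\kappa+1)$ of them. By (5), the total is at most

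$$2w/\tau+5\Delta/\kappa\le7r\delta^2/\Gamma .$$

By Lemma 5, the customers whose irregular visits weigh at least δ can be covered at cost at most $21\delta r\cdot lb$. Let U be the set of the other customers.

**Step 2: Cells.** Each $v\in U$ has at most $w/\Delta$ complete epochs. We can therefore choose a *home epoch* in which its regular visits weigh at least $(1-\delta)\Delta/w$. Call these visits its *home visits*.

Scan each route from its start. The first home visit that is not yet in a cell opens a new cell, consisting of its position and the next k positions. The *cycle* of the cell is the part of the route from this opening visit to the next visit to the same customer. The cycle lasts at most τ and lies in one epoch. Since the route is k-cycle-free, the cycle contains the cell, and the customers of the cell are distinct.

The string e of a cell lists the customers of its home visits. It has at most $\kappa\le2w$ elements, and they all have the same home epoch. Let $\gamma_e$ be the cost of the cycle, and put

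$$x_e=D\lambda_R,\qquad D=\frac{1+\delta}{1-\delta}\cdot\frac w\Delta .$$

Every $v\in U$ then lies in strings of total weight at least 1+δ. The opening visits on a route are at least κ time units apart. Hence each arc traversal belongs to at most $\tau/\kappa+1\le2\tau/\kappa$ of the cycles, and

$$\sum_e\gamma_ex_e\le(2\tau/\kappa)\,D\cdot lb.\tag{6}$$

**Step 3: Hubs.** Initially all strings are unclaimed. While some $h\in U$ lies in unclaimed strings of total weight at least 1, claim such strings of total weight exactly 1. They form a *cluster* with *hub* h. To obtain the exact weight, we may replace a string by two copies that share its weight. At the end, every $v\in U$ lies in claimed strings of total weight more than δ.

Apply Theorem 2 to the claimed strings with weights $x_e/\delta$. Divide each cluster into 1/δ bundles of new weight 1, copying strings again if necessary. We obtain passes that cover U, with at most Γ/δ from each cluster. By (i), (iv), and (6), the sum of $\gamma_e$ over these passes is at most

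$$\frac\Gamma\delta\cdot\frac{2\tau}{\kappa}\,D\cdot lb=2\delta\,\frac{D\Delta}{\kappa}\,lb.\tag{7}$$

For a hub h, let $\alpha_h$ be the start of its home epoch, and let $\beta_h=\alpha_h+\delta\Delta$. For each cluster with hub h, build a segment that starts at h at time $\alpha_h$. For each chosen pass of the cluster in turn, this segment traverses the whole underlying string in cyclic order, from h back to h.

Each traversal is a rotated shortcut of the string's cycle. It therefore lasts at most τ and costs at most $\gamma_e$. All traversals together last at most $\Gamma\tau/\delta=\delta\Delta$. They take place within the common home epoch, where all the windows concerned are open. The segment is thus admissible. These cluster segments cover U, and their total cost is bounded by (7).

**Step 4: Bringing vehicles to the hubs.** For every claimed string e, list in its cell the one-customer segment consisting of the hub of its cluster, with weight $x_e$. The listed weight in a cell is at most $D\lambda_R$. Let

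$$g=\lceil(1+\delta)\Delta/\kappa\rceil+1\le(1+2\delta)\Delta/\kappa .$$

Suppose that hubs h and h′ are listed at positions $i<j$ in cells at least g apart. Then $j-i-1\ge(g-1)\kappa\ge(1+\delta)\Delta$. Both visits are home visits, so $T_i\ge\alpha_h$ and $\alpha_{h'}\ge T_j-\Delta$. By (1),

$$\alpha_{h'}\ge\alpha_h+\delta\Delta+s_h+d_{hh'}=\beta_h+s_h+d_{hh'}.$$

Lemma 3 gives a flow of cost at most $gD\cdot lb$. The flow from $h^{in}$ to $h^{out}$ equals the number of clusters with hub h. Move one unit of it to each of their segments. By Lemma 2 and (7), U can be covered at cost at most

$$(1+4\delta)\frac{D\Delta}{\kappa}\,lb=(1+4\delta)\frac{1+\delta}{1-\delta}\,r\cdot lb\le(1+10\delta)\,r\cdot lb .$$

Together with Step 1 and Lemma 1, this gives $opt\le(r+31\delta r+2)\,lb$. Since $\delta r=O(r^{5/6}\log w)$, the proof is complete. □

## 7. Lower Bound on the Integrality Gap with Cuts

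We construct many distant chains of customers. An integer solution needs one vehicle per chain, while a fractional solution serves a chain with about 1/r of a vehicle. The cuts are satisfied because overlapping cycles connect each chain to a common center.

**Proof of Theorem 1(c):** We may assume r > 3. Let

$$p=\Big\lfloor\frac{w-1}{2\kappa}\Big\rfloor\ge1,\qquad \varepsilon=\frac1{2p+1},$$

so that $1/\varepsilon\ge r-2$.

**The instance.** Take $n\ge2$ distinct rays from the origin and a large even integer H. Chain i, for $i=1,\dots,n$, lies on the ith ray and consists of groups $G_0,\dots,G_H$. Group $G_j$ has one customer if j is even, and k customers in a fixed order if j is odd. Its customers are located at distance $\min\{j,H-j\}/w$ from the origin. Denote the customers in $G_0$ and $G_H$ by $u_i$ and $u_i'$. All service times are 1. Define

$$P_i=G_0G_1\cdots G_H,\qquad W_i=G_0\,(G_1G_0)^p\,G_1\,(G_2G_1)^p\,G_2\cdots(G_HG_{H-1})^p\,G_H .$$

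Successive visits of $W_i$ to one customer are exactly κ positions apart, so $W_i$ is k-cycle-free. It visits $u_i$ and $u_i'$ exactly p+1 times each, and the other customers of the chain 2p+1 times each. Its arcs are those of $P_i$ together with p copies of each cycle $G_jG_{j+1}$.

Start $W_i$ at time 2i and run it without waiting. The *nominal time* of a customer is the time of its first visit. Its last visit is at most $2p(\kappa+2/w)\le w$ later. The nominal time of $u_i'$ is $T^*+2i$, where $T^*$ does not depend on i.

Add two *pools* of customers at the origin, $o_0,\dots,o_n$ and $o_0',\dots,o_n'$. The nominal times of $o_i$ and $o_i'$ are $2i+1$ and $T^*+2i+1$. Every window has width w and opens at the customer's nominal time. The depot lies at distance Z from the origin, and the horizon is large enough to be irrelevant. Then $W_i$, $P_i$, and

$$R=(o_0,o_1,\dots,o_n),\qquad \bar R=(o_0,u_1,o_1,\dots,u_n,o_n)$$

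are feasible routes, as are the primed versions $R'$ and $\bar R'$.

**The fractional solution.** Give weight ε to each $W_i$, weight $(1-\varepsilon)/2=p\varepsilon$ to $\bar R$ and $\bar R'$, and weight $(1+\varepsilon)/2$ to R and R′. This satisfies (2), and the weights sum to $\varepsilon n+2$.

The induced arc flow is $\varepsilon\varphi^1+(1-\varepsilon)\varphi^0$. Here $\varphi^1$ is the flow of the integer solution $P_1,\dots,P_n,R,R'$, which satisfies all cuts. The flow $\varphi^0$ puts 1/2 on each of $R,\bar R,R',\bar R'$ and on every cycle $G_jG_{j+1}$. It remains to check the cuts for $\varphi^0$.

**The cuts.** Let $\emptyset\ne S\subseteq N$. Under $\varphi^0$, every customer has inflow 1, and each arc between consecutive customers of a group has flow 1. If such an arc has exactly one end in S, adding the other end does not increase the inflow of S. Enlarging S also cannot reduce the required inflow. We may therefore assume that S splits no group.

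Let ν be twice the inflow of S. It equals the number of entries of the four routes into S, plus the number of pairs of consecutive groups of which exactly one lies in S. We must show that $\nu\ge2$, and that one vehicle can serve S if $\nu\le3$.

Each pool met by S contributes at least 2 to ν, so we are done if S meets both pools. If S misses the primed pool, then the last group in S of any chain contributes 1. Indeed, either the next group is outside S, or the group is $\{u_i'\}$ and $\bar R'$ enters it from outside S. Likewise, if S misses the unprimed pool, the first group in S of any chain contributes 1. Three cases remain.

1. *S meets neither pool.* Each chain met contributes at least 2, so $\nu\ge2$. If $\nu\le3$, then S lies in one chain i, and $P_i$ serves it.

2. *S meets only the unprimed pool.* Then ν is at least 2 plus the number of chains met. If no chain is met, R serves S. Otherwise $\nu\le3$ forces S to meet exactly one chain i, with no further contributions. Hence $u_i\in S$, and $\bar R$ enters S only once. So S contains no pool customers other than $o_{i-1}$ and $o_i$. One vehicle serves $o_{i-1},u_i,o_i$ at their nominal times and then serves the rest of $P_i$ with a delay of 1.

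3. *S meets only the primed pool.* The same count gives $\nu\ge2$. If $\nu\le3$, then either R′ serves S, or S lies in the union of one chain i and $\{o_{i-1}',o_i'\}$. One vehicle follows $P_i$ and then serves $o_i'$ and $o_{i-1}'$, with a delay of at most $3\le w$.

Thus all subtour and 2-path cuts hold.

**The ratio.** Pick the first customer of $G_{H/2}$ in each chain. Their nominal times differ by less than 2n. For large H their mutual distances exceed w+2n, so every integer solution uses at least n routes. As Z grows with everything else fixed, each route costs $2Z+O(1)$. Hence

$$\mathrm{gap}_2(w,k)\ge \frac{n}{\varepsilon n+2}.$$

Letting n grow gives $\mathrm{gap}_2(w,k)\ge1/\varepsilon\ge r-2$. □

## 8. Extensions

### 8.1. Other Master Programs

The upper bounds use only that the visits to each customer weigh at least 1. They therefore hold for the set-covering version of (2).

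Lemmas 1–3 and 5 do not use k-cycle-freeness. Under the assumptions of Section 2, consider any relaxation whose routes respect time windows and capacity and visit each customer at most μ times. Its gap is at most $3\Gamma(2w)\mu+2$.

### 8.2. Several Capacity Constraints

Suppose that routes must respect several capacities, each with nonnegative additive customer demands. Lemma 1 can be applied to one capacity after another. Each further capacity adds at most 2 to the upper bounds on the gap.

## 9. Conclusions

For the VRPTW with the triangle inequality, an unlimited fleet, and windows at most w times the shortest service time, k-cycle elimination has a worst-case guarantee that is independent of the size of the instance. For $k=o(w/\log^6w)$, the guarantee w/(k+1) is asymptotically exact, with or without subtour and 2-path cuts. For elementary routes the gap is $O(\log^2w)$.

The results have three limitations. The constants are large, so the bounds do not predict the gaps of benchmark instances. We prove no lower bound that matches $\log^2w$, and hence do not determine the order of the gap when k is close to w. Finally, the rounding is stated as an existence result. Ezeunala and Jiang (2026) give a polynomial-time algorithm for rank-one matrix discrepancy, the kind of problem solved in Fact B, but we have not analyzed the running time of a rounding procedure built on it.
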